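# A Short Consistency Proof for the Maximum Explainable Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local explanation is only useful if one knows where it applies. The ℓ-MCR method of Tohidian et al. (2026) grows a ball around a point until no linear model meets a loss threshold, and its main theorem asserts that the estimated radius is consistent. We give a short consistency proof that uses only the law of large numbers and Hoeffding's inequality. The statement itself needs repair. Read literally, its boundedness assumption can never hold. Read as intended, its conclusion is false without conditions on the threshold and on the sampling. We prove the conclusion for all but countably many thresholds, under three sampling designs that correspond to the three ways the estimator is described. A vanishing offset extends the result to every threshold, and an explicit example shows why the repairs are needed.

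## 1 INTRODUCTION

Local explanation methods describe a complicated relationship by fitting a simple model near a point of interest (Ribeiro et al., 2016). The explanation depends on the size of the neighborhood. When that size is chosen from data, one would like it to approach a well-defined population value.

Tohidian et al. (2026) choose the *maximum explainable radius*, the radius at which the best linear model first has loss above a threshold $\varepsilon$. Their Theorem 2, which we call the *original theorem*, states that for bounded squared loss the empirical radius converges in probability to the true one. Its proof, the only one we know of, has five lemmas. It invokes the uniform convergence theorem of Alon et al. (1997), sandwiches sets of radii, and studies how the empirical radius varies with $\varepsilon$.

In this work we use the fact that the search can err in only two ways, and each can be excluded cheaply. To show that it does not stop late, one *radius* at which all models fail is enough. To show that it does not stop early, one good *model* per radius is enough. No complexity measure of a function class is needed, and no continuity property of the estimator.

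We do not prove the original conclusion without qualification, because it is false. Our contributions are as follows:

- We give an elementary proof of consistency for all but countably many thresholds (Theorem 2). It allows arbitrary constraints on the linear models, atoms in the distribution, singular covariance matrices, and a true radius of $0$ or $\infty$.
- We show that the same proof covers every threshold once a vanishing offset is added (Corollary 3).
- We give a bounded example in which the unqualified statement fails, both at an exceptional threshold and through uncontrolled sampling of small balls (Proposition 4).

## 2 RELATED WORKS

**Rashomon Sets.** Breiman (2001) emphasized that many models may fit the same data well, and Fisher et al. (2019) measured feature importance over all such models. Tohidian et al. (2026) localize this construction. The estimator and the consistency question studied here are theirs, as is the idea of tracking the loss of the population-optimal model at each radius.

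**Regions of Validity.** Havasi et al. (2024) and Dhurandhar et al. (2024) use sampling to certify regions on which a given explanation is faithful. Radulović et al. (2025) fit linear models to growing sets of nearest neighbors, and impose a minimum neighborhood size, as our design (B) does.

**Thresholds and Least Squares.** The devices we use are classical. Treating the two directions of error separately, outside a countable set of levels, follows the usual proof of convergence of quantiles (van der Vaart, 1998, Chapter 21). Our rounding step in design (C) comes from the proof of the Glivenko–Cantelli theorem. Failure at flat levels, and its repair by an offset, are known in set estimation (Chernozhukov et al., 2007; Rigollet and Vert, 2009). Comparing empirical and population norms through an orthonormal basis is standard in least squares (Cohen et al., 2013). So is conditioning on a neighbor's distance in nearest neighbor theory (Kaufmann and Reiss, 1992).

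What we add is the observation that these devices suffice for the explainable radius, together with a correct statement of the result.

## 3 BACKGROUND

Let $Z=(X,Y)$ take values in $\mathbb R^d\times\mathbb R$. Fix a point $c$ in the support of $X$, and put $D=\|X-c\|_p$. A *radius* is a number $s\ge0$ with $\mathbb P(D\le s)>0$. Every $s>0$ is a radius, and $0$ is one only if $c$ is an atom. We write $P_s$ for the law of $Z$ given $D\le s$, and $\mathbb E_s$ for its expectation.

Let $\mathcal G$ be the class of all functions $x\mapsto w^\top x+b$, and let $\mathcal F$ be any nonempty subset of $\mathcal G$, possibly $\mathcal G$ itself. The loss is $L(f,(x,y))=(y-f(x))^2$.

### 3.1 The Maximum Explainable Radius

The best loss at radius $s$ and its running supremum are

$$q(s)=\inf_{f\in\mathcal F}\mathbb E_s[L(f,Z)],\qquad M(a)=\sup_{s\le a}q(s)\quad(a>0).$$

**Definition 1** (Maximum Explainable Radius). With $\inf\varnothing=\infty$,

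$$r^*=\inf\{s: q(s)>\varepsilon\}.$$

This equals the supremum of those $r$ for which $q\le\varepsilon$ on $(0,r]$, which is the original definition. Admitting the radius $0$ changes neither $r^*$ nor $M$. Indeed, $\mathbb P(D\le s)\,q(s)$ is nondecreasing, so $q(0)\le\liminf_{s\downarrow0}q(s)$.

**Definition 2** (Empirical Radius). Let $S_k$ be a set of tested radii, each supplied with a sample. Let $\hat q_k(s)$ be the infimum over $f\in\mathcal F$ of the average loss on the sample at $s$. A tested radius is *rejected* if $\hat q_k(s)>\varepsilon$, and

$$\hat r_k=\inf\{s\in S_k: s\text{ is rejected}\}.$$

Convergence is understood in $[0,\infty]$. Where uncountably many samples are involved, upper bounds on probabilities refer to outer probability.

## 4 CONSISTENCY FOR LOCAL LINEAR MODELS

Section 4.1 specifies how the samples are drawn. Section 4.2 states the main result. Section 4.3 extends it to the output of the search algorithm and to arbitrary thresholds.

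### 4.1 Defining the Samples

The law of $\hat r_k$ depends on the *joint* law of the samples at different radii, which the original theorem leaves open. Tohidian et al. (2026) describe the sampling in three ways. Their Algorithm 1 uses a finite list of radii. Their Lemma 5 filters one sample by distance. Their Definition 2, as used in their equations (21)–(22), has $k$ points at every radius. We give a design for each.

**(A) Candidate list.** $S_k\subset(0,\infty)$ is a finite deterministic set with $\log|S_k|=o(k)$. Every nonempty open subinterval of $(0,\infty)$ meets $S_k$ for all large $k$. An example is $S_k=\{j/k:1\le j\le k^2\}$. Each $s\in S_k$ receives $k$ i.i.d. points from $P_s$, with arbitrary dependence between radii.

**(B) Shared sample.** $Z_1,\dots,Z_k$ are i.i.d. copies of $Z$, with distances $D_1,\dots,D_k$. The sample at $s$ consists of the $N(s)$ points with $D_i\le s$. Every radius with $N(s)\ge n_k$ is tested, where the positive integers $n_k=o(k)$ tend to infinity, however slowly.

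**(C) All radii.** $S_k=(0,\infty)$. Let $g_s$ be the optimal model from Assumption 1 below, and let $\varphi_s$ be the quantile function of $L(g_s,Z)$ under $P_s$. Take i.i.d. uniform variables $U_1,\dots,U_k$ on $(0,1)$. Independently for each $i$, draw $Z_i(s)$ from $P_s$ conditionally on

$$L(g_s,Z_i(s))=\varphi_s(U_i).\tag{1}$$

On the null set where this draw violates (1), use the point $(c,\,g_s(c)+\sqrt{\varphi_s(U_i)})$, so that (1) always holds. At every radius, $Z_1(s),\dots,Z_k(s)$ are then i.i.d. from $P_s$.

Designs (A) and (B) are the practical ones. Design (C) depends on the unknown distribution. Its purpose is to supply a joint law under which the original estimator is consistent with no change at all.

### 4.2 Consistency

The original Assumption 1.1 bounds the loss of every model in the class by one constant. For the class $\mathcal G$ this is impossible, as one sees by letting the intercept grow, so the literal statement is vacuous. There are two natural readings: restrict the class so that the bound holds, or require the bound only for the optimal models, which is how the original proof uses it. The following assumption covers both. As in the original, the minima are taken to be attained.

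**Assumption 1.** *There is a constant $B>0$ such that, for every radius $s$, some $g_s\in\mathcal F$ attains $q(s)$ and satisfies $L(g_s,Z)\le B$ whenever $D\le s$.*

Linearity enters the proof only through the following fact about a single radius.

**Lemma 1.** *Under Assumption 1, if $Z_1,Z_2,\dots$ are i.i.d. from $P_s$, then $\inf_{f\in\mathcal F}\frac1m\sum_{i=1}^mL(f,Z_i)\to q(s)$ almost surely.*

**Definition 3** (Regular Threshold). The threshold $\varepsilon$ is *regular* if $M(a)<\varepsilon$ for all $0<a<r^*$.

All but countably many thresholds are regular. To see this, note that $M$ is nondecreasing and $M\le\varepsilon$ on $(0,r^*)$. If equality holds at some $a<r^*$, it holds on all of $[a,r^*)$. Then $\varepsilon$ is the value of $M$ at a rational number.

**Theorem 2.** *Suppose that Assumption 1 holds and $\varepsilon$ is regular. Under each of the designs (A), (B) and (C), $\hat r_k\to r^*$ in probability as $k\to\infty$.*

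Complete proofs are given in Section 7.

### 4.3 The Search Algorithm and Arbitrary Thresholds

The original Algorithm 1 scans the candidate list in increasing order and returns the last radius $\tilde r_k$ before the first rejection, which we take to be $0$ if the first candidate is rejected. Under (A), Theorem 2 applies to $\tilde r_k$ as well. We have $\tilde r_k\le\hat r_k$. For $0<a<a'<r^*$ the list eventually meets $(a,a')$, and then $\hat r_k\ge a'$ implies $\tilde r_k>a$.

The exceptional thresholds are handled by rejecting slightly less readily.

**Corollary 3.** *Suppose that Assumption 1 holds. In design (A) let $|S_k|$ grow at most polynomially, and in design (B) let $n_k\ge\sqrt k$. Reject $s$ when $\hat q_k(s)>\varepsilon+k^{-1/8}$. Then, under each of the three designs, $\hat r_k\to r^*$ in probability for every $\varepsilon$.*

## 5 COUNTEREXAMPLES

This section shows that neither the threshold nor the sampling can be left unrestricted.

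### 5.1 Setup

Let $d=1$ and $c=0$, and let $X$ be uniform on $[-2,2]$. Independently, let $\xi$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set $Y=\xi$ if $|X|\le1$, and $Y=2\xi$ otherwise.

Let $\mathcal F\subseteq\mathcal G$ contain the zero function. Since $\mathbb E[Y\mid X]=0$, that function is optimal at every radius, and Assumption 1 holds with $B=4$. For $\mathcal F=\{wx+b:|w|,|b|\le1\}$, every model has loss at most $25$. The example therefore covers both readings of the original assumption. Direct calculation gives

$$q(s)=\frac12\quad(0<s\le1),\qquad q(s)=2-\frac{3}{2s}\quad(1\le s\le2).$$

For $\frac12\le\varepsilon<1$ we get $r^*=3/(4-2\varepsilon)\ge1$. All these thresholds are regular except $\varepsilon=\frac12$.

### 5.2 Three Failures

**Proposition 4.** *In this example, $\hat r_k$ is inconsistent in each of the following cases.*

1. *Let $\varepsilon=\frac12$. Suppose the radius $\frac12$ is tested on $k$ i.i.d. points from $P_{1/2}$, or as in design (B). Whatever is done at the other radii, $\liminf_k\mathbb P(\hat r_k\le\frac12)\ge\frac12$.*
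2. *Let $\frac12<\varepsilon<1$. Suppose every $s>0$ is tested on $k$ i.i.d. points from $P_s$, independently across radii. Then $\hat r_k=0$ almost surely for every $k>4/(1-\varepsilon)$.*
3. *Let $\frac12<\varepsilon<1$. Suppose a shared sample is used with $n_k$ constant, for instance $n_k=1$. Then $\liminf_k\mathbb P(\hat r_k\le\frac12)>0$.*

### 5.3 Discussion

Part 1 shows that no joint law makes the original conclusion true for every threshold. The corresponding gap in the original proof is in its equations (34)–(35), where continuity in $\varepsilon$ at fixed $k$ is used while $k\to\infty$.

Parts 2 and 3 show that discarding exceptional thresholds is not enough. The original Lemma 3 treats the losses at all radii as functions of one i.i.d. sample, although the sampling law changes with the radius. Whether such a uniform bound holds depends on the design.

Finally, the original proof replaces $\hat q_k(s)$ by the average loss $\bar Q_k(s)$ of $g_s$. Our proof covers both versions of the estimator. We have $\hat q_k\le\bar Q_k$, and the argument only bounds $\hat q_k$ from below and $\bar Q_k$ from above.

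## 6 LIMITATIONS AND CONCLUSION

Consistency of the explainable radius follows from a law of large numbers at one radius and a one-sided tail bound for one model per radius. Our theorem carries qualifications that the original omits, and Proposition 4 shows that they cannot simply be removed.

We do not characterize all joint laws that give consistency. Like the original theorem, our result concerns squared loss and the radius itself. It does not address hinge loss or convergence of the resulting feature importance intervals.

## References

Noga Alon, Shai Ben-David, Nicolò Cesa-Bianchi, and David Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

Leo Breiman. Statistical modeling: The two cultures. *Statistical Science*, 16(3):199–231, 2001.

Victor Chernozhukov, Han Hong, and Elie Tamer. Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 75(5):1243–1284, 2007.

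Albert Cohen, Mark A. Davenport, and Dany Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13(5):819–834, 2013.

Amit Dhurandhar, Swagatam Haldar, Dennis Wei, and Karthikeyan Natesan Ramamurthy. Trust regions for explanations via black-box probabilistic certification. arXiv:2402.11168, 2024.

Aaron Fisher, Cynthia Rudin, and Francesca Dominici. All models are wrong, but many are useful: Learning a variable's importance by studying an entire class of prediction models simultaneously. *Journal of Machine Learning Research*, 20(177), 2019.

Marton Havasi, Sonali Parbhoo, and Finale Doshi-Velez. Guarantee regions for local explanations. arXiv:2402.12737, 2024.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

E. Kaufmann and R.-D. Reiss. On conditional distributions of nearest neighbors. *Journal of Multivariate Analysis*, 42(1):67–76, 1992.

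Nedeljko Radulović, Albert Bifet, and Fabian M. Suchanek. BELLA: Black-box model explanations by local linear approximations. *Transactions on Machine Learning Research*, 2025.

Marco Tulio Ribeiro, Sameer Singh, and Carlos Guestrin. "Why should I trust you?": Explaining the predictions of any classifier. In *Proceedings of KDD*, pages 1135–1144, 2016.

Philippe Rigollet and Régis Vert. Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15(4):1154–1178, 2009.

Fatemeh Tohidian, Davin Hill, Aria Masoomi, Peter J. Castaldi, and Jennifer Dy. Feature importance via sets of locally performant linear models. In *Proceedings of AISTATS*, PMLR 300:1531–1539, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## 7 PROOF OF THEOREMS

We use the inequality of Hoeffding (1963) in the following form. If $\bar T$ is the average of $m$ independent variables with values in $[0,B]$, then for $t>0$,

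$$\mathbb P(\bar T\ge\mathbb E\bar T+t)\le e^{-2mt^2/B^2}.\tag{2}$$

### 7.1 Proof of Lemma 1

*Proof.* Under $P_s$, both $X$ and $Y-g_s(X)$ are bounded. Hence $Y$, $1$ and the coordinates of $X$ span a finite-dimensional subspace of $L^2(P_s)$. Let the vector $W$ list an orthonormal basis of it. Expanding these $d+2$ generators in the basis gives, outside one null set, $Y-f(X)=v_f^\top W$ for all $f$, where $|v_f|^2=\mathbb E_s[L(f,Z)]$.

The average loss of $f$ is $v_f^\top G_mv_f$, where $G_m=\frac1m\sum_iW_iW_i^\top$. By the law of large numbers, $\delta_m=\|G_m-I\|_{\mathrm{op}}\to0$ almost surely. For every $f$, the average loss lies between $(1-\delta_m)|v_f|^2$ and $(1+\delta_m)|v_f|^2$. Taking infima over $\mathcal F$ proves the claim. □

### 7.2 Proof of Theorem 2

The proof has two steps. The first shows that $\mathbb P(\hat r_k>b)\to0$ for each $b>r^*$, by applying Lemma 1 at one radius. The second shows that $\mathbb P(\hat r_k<a)\to0$ for each $0<a<r^*$, by applying (2) to the optimal models. Together they give the theorem, including when $r^*$ is $0$ or $\infty$.

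*Proof.* **Step 1: the search does not stop late.** Fix $s\in(0,b)$ with $q(s)>\varepsilon$.

In (B) and (C), $s$ is tested with probability tending to one. Given its size, the sample at $s$ is i.i.d. from $P_s$, and that size tends to infinity in probability. By Lemma 1, $\hat q_k(s)\to q(s)$ in probability.

In (A), choose $s_k\in S_k$ with $s_k\ge s$ and $s_k\to s$. From the sample at $s_k$, keep only the $m$ points with $D\le s$. Given $m$, they are i.i.d. from $P_s$. Also $m/k\to1$ in probability, since $m/k\le1$ has mean $\mathbb P(D\le s)/\mathbb P(D\le s_k)\to1$. The discarded losses are nonnegative, so Lemma 1 gives $\hat q_k(s_k)\ge q(s)-o_P(1)$.

In each design, some radius below $b$ is therefore rejected with probability tending to one.

**Step 2: the search does not stop early.** By regularity, $\gamma=\varepsilon-M(a)$ is positive. Put $\theta=e^{-\gamma^2/(2B^2)}<1$. Let $\bar Q_k(s)$ be the average loss of $g_s$ on the sample at $s$. If $\hat r_k<a$, some $s<a$ is rejected. Since $\hat q_k\le\bar Q_k$, every such $s$ satisfies

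$$\bar Q_k(s)>q(s)+\gamma.\tag{3}$$

*Design (A).* By (2) and a union bound,

$$\mathbb P(\hat r_k<a)\le|S_k|\,\theta^{4k}\to0.\tag{4}$$

*Design (B).* The sample changes only at the distances $D_i$, so only these radii need checking. Write $N_i=N(D_i)$, and take $k$ so large that $n_k\ge2B/\gamma$. Condition on $Z_i$ and on the set of indices $j\ne i$ with $D_j\le D_i$. The points with those indices are i.i.d. from $P_{D_i}$.

Conditionally, $\bar Q_k(D_i)$ is thus an average of $N_i$ independent terms in $[0,B]$, one of them constant, and its mean is at most $q(D_i)+B/N_i$. If $D_i$ is tested, then $B/N_i\le\gamma/2$. By (2) and (3), a tested radius $D_i<a$ is rejected with conditional probability at most $\theta^{N_i}$. The $j$-th nearest point has $N_i\ge j$, even with ties. Therefore

$$\mathbb P(\hat r_k<a)\le\mathbb E\sum_{i:\,N_i\ge n_k}\theta^{N_i}\le\sum_{j=1}^k\theta^{\max(j,n_k)}.\tag{5}$$

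The last sum is at most $\left(n_k+\frac1{1-\theta}\right)\theta^{n_k}$, which tends to zero.

*Design (C).* Let $\mu_k$ be the empirical law of $U_1,\dots,U_k$, let $\mu$ be the uniform law, and set $\Delta=\max_{0\le j<k}(\mu_k-\mu)([j/k,1))$. Since $\varphi_s$ is nondecreasing, each set $\{\varphi_s>t\}$ lies in one of these $k$ intervals whose length exceeds its own by at most $1/k$. By (1), for all $s$ at once,

$$\bar Q_k(s)-q(s)=\int_0^B(\mu_k-\mu)(\{\varphi_s>t\})\,dt\le B\left(\Delta+\frac1k\right).$$

For $k\ge2B/\gamma$, inequality (3) therefore forces $\Delta>\gamma/(2B)$. Applying (2) to the indicators of the $k$ intervals gives

$$\mathbb P(\hat r_k<a)\le k\,\theta^k\to0.\tag{6}$$

□

### 7.3 Proof of Corollary 3

*Proof.* Step 1 is unchanged, because $q(s)-\varepsilon$ is a fixed positive number and the offset vanishes.

In Step 2 we always have $M(a)\le\varepsilon$, so (3) holds with $\gamma=k^{-1/8}$. The requirements $n_k\ge2B/\gamma$ and $k\ge2B/\gamma$ hold for large $k$. Each of the bounds in (4), (5) and (6) is at most a polynomial in $k$ times $\theta^{\sqrt k}=\exp(-k^{1/4}/(2B^2))$, and so tends to zero. □

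### 7.4 Proof of Proposition 4

*Proof.* Consider a sample of $m$ points at a radius of at most $1$, and condition on all covariates. The response vector $\mathbf y$ consists of i.i.d. copies of $\xi$. Let $\Pi$ be the orthogonal projection onto the span of $(1,\dots,1)$ and the vector of the $m$ covariates. Since $\mathcal F\subseteq\mathcal G$, the best average loss $\hat q$ on this sample satisfies

$$m\hat q\ge|\mathbf y|^2-|\Pi\mathbf y|^2.\tag{7}$$

*Part 1.* The variable $|\mathbf y|^2$ is $\mathrm{Binomial}(m,\frac12)$, and $\mathbb E|\Pi\mathbf y|^2=\frac12\operatorname{tr}\Pi\le1$. By the central limit theorem, $(|\mathbf y|^2-|\Pi\mathbf y|^2-m/2)/\sqrt m$ converges in law to $\mathcal N(0,\frac14)$. Hence $\liminf_m\mathbb P(\hat q>\frac12)\ge\frac12$. Apply this at the radius $\frac12$, conditioning on the sample size in design (B).

*Parts 2 and 3.* Let $m>4/(1-\varepsilon)$. With probability $2^{-m}$, all entries of $\mathbf y$ are nonzero. Given this event, they are independent uniform signs, so $|\mathbf y|^2=m$ and $\mathbb E|\Pi\mathbf y|^2\le2$. By Markov's inequality, $|\Pi\mathbf y|^2\le4$ with conditional probability at least $\frac12$. In that case (7) gives $\hat q\ge1-4/m>\varepsilon$. Thus

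$$\mathbb P(\hat q>\varepsilon\mid\text{covariates})\ge2^{-m-1}.\tag{8}$$

For part 2, take $m=k$. The radii $1,\frac12,\frac13,\dots$ are rejected independently, each with probability at least $2^{-k-1}$. Almost surely infinitely many are rejected, so $\hat r_k=0$.

For part 3, fix $m>4/(1-\varepsilon)$ at least as large as the constant $n_k$. The distances are almost surely distinct, so the $m$-th smallest is a tested radius with exactly $m$ points. It is at most $\frac12$ with probability tending to one. By (8), $\liminf_k\mathbb P(\hat r_k\le\frac12)\ge2^{-m-1}$.

Since $r^*\ge1$, consistency fails in all three cases. □
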